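\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}

\title{Inclusion probabilities, variance and high order correlations of rejective sampling with many exact constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum entropy designs that allocate a population to classes of prescribed sizes. They include rejective sampling and sampling that is exactly balanced on two crossed stratifications. We expand the joint inclusion probabilities of every order with remainder $O(d^{-2})$, where $d$ is an effective conductance that reduces to H\'ajek's parameter for two classes. We prove the Deville--Till\'e variance formula with relative error $O(d^{-1})$ for every variable, and asymptotic normality under Lindeberg's condition. For a sample of size $n$ it suffices that $d$ exceed a constant multiple of $\log^2n$. The inclusion probabilities are otherwise arbitrary, and the number of constraints may be of order $n/\log^2 n$. The proof replaces Edgeworth expansions by a study of two copies of the design through stable polynomials. As applications we obtain a Wick formula for correlations of all orders, and confidence intervals that use only first order inclusion probabilities.
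\end{abstract}

\tableofcontents

\section{Introduction}

A survey sample often has to meet many constraints at once. A classical case is two-way stratification (Bryant, Hartley and Jessen, 1960). The sample size is prescribed in each region and in each sector of activity, say, while the cells of the resulting table are too numerous to serve as strata. For given unequal inclusion probabilities, the natural design is the one of maximum entropy. It arises by conditioning a Poisson sample on all the constraints. When only the total size is fixed, it is the rejective sampling of H\'ajek (1964).

The case of one constraint is well understood. H\'ajek (1964, 1981) approximated the second order inclusion probabilities, deduced a variance formula and proved asymptotic normality. All he required of the design was that $d=\sum_i\pi_i(1-\pi_i)$ tend to infinity. Arratia, Goldstein and Langholz (2005) bounded correlations of all orders under a stability condition. Boistard, Lopuha\"a and Ruiz-Gazen (2012), whose paper is our starting point, expanded the inclusion probabilities of any order with a uniform remainder $O(d^{-2})$. Much less is known for several constraints. Pr\'a\v{s}kov\'a (1995) related inclusion probabilities to Poisson parameters in a stratified population. Deville and Till\'e (2005) proposed to approximate the variance by the residual sum of squares of a weighted regression on the balancing variables. Their formula is standard for balanced samples. It rests on a joint normal approximation of the balancing totals, which has no evident justification when these are numerous.

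Our aim is to establish this whole theory for a growing number of exact constraints on class sizes. We prove the expansion of Boistard et al.\ with the same remainder, the Deville--Till\'e formula uniformly over all variables, and H\'ajek's central limit theorem. The constants do not depend on the number of classes. There is one assumption, \eqref{cond} below, and for two classes it says only that $d$ is large.

The closest results in high dimension come from asymptotic enumeration, where the classes are the $M$ vertices of a graph. Barvinok and Hartigan (2013) treat binary tables whose cell probabilities stay away from $0$ and $1$, and Liebenau and Wormald (2023) treat uniform tables with nearly constant margins. Isaev, Iyer and McKay (2020) count orientations with given out-degrees in expanders of degree at least $M^{1/3+\epsilon}$, with a restriction on the imbalances. Isaev, McKay and Zhang (2023) reach degrees above $\log^8M$ for Eulerian orientations of expanders. Isaev and McKay (2025) count factors of dense graphs. These works give asymptotic counts, which we do not attempt. In return, we need no expansion property and no comparability of the probabilities, and on regular expanders our results apply to Eulerian orientations from degree $C\log^2M$ on. Our assumption bears on the inclusion probabilities, which a survey statistician prescribes, and not on the underlying weights.

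The main obstacle is that the Fourier integral for the probability of the constraints oscillates in high dimension. We superpose two independent copies of the design, a device familiar from dimer models and from Ginibre (1970). This gives a random multigraph with a uniform Eulerian orientation, whose integrand is real but changes sign. We then integrate one variable at a time within the class of stable polynomials, as in Gurvits (2008); see Csikv\'ari and Schweitzer (2020) for orientations. The new step, Lemma~\ref{lem:trunc}, shows that the integral can be restricted to a box where it is log-concave, at a cost controlled by one-dimensional marginals alone. The orientation then behaves like a positive mixture of independent signs with imaginary means. A different complex mixture representation under linear constraints appears in Gamboa and Venker (2025).

Section~\ref{sec:main} states the main results. Section~\ref{sec:app} applies them to higher order correlations and to two-way stratification. The remaining proofs and a discussion of the assumption are in Section~\ref{sec:proofs}.

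\section{Notation and main results}\label{sec:main}

There are $N$ units $i,j,\dots$ and $M\ge2$ classes $a,b,\dots$. We write $e_1,\dots,e_M$ for the standard basis of $\mathbb R^M$. An allocation $\sigma$ puts unit $i$ in class $\sigma_i$. Given weights $p_{ia}\ge0$ and a vector $\n$ of class sizes, the \emph{rejective design} is
\begin{equation}\label{design}
P(\sigma)=\frac1{Z(\n)}\prod_{i=1}^Np_{i\sigma_i}\quad\text{if }\sum_ie_{\sigma_i}=\n,
\qquad P(\sigma)=0\quad\text{otherwise}.
\end{equation}
Here $Z=Z_\emptyset$, where for a set $A$ of units $Z_A(\alpha)$ is the coefficient of $w^\alpha$ in $\prod_{i\notin A}\ell_i(w)$, with $\ell_i(w)=\sum_ap_{ia}w_a$. We require $Z(\n)>0$.

Put $I_{ia}=\mathbf 1(\sigma_i=a)$, $\pi_{ia}=\E I_{ia}$ and $\pi_{i\bullet}=(\pi_{ia})_a$. Every nonnegative array with row sums $1$ and column sums $\n$ is the array $(\pi_{ia})$ of exactly one law \eqref{design}. This law has maximum entropy given the array and depends continuously on it. These are standard properties of the closure of a finite exponential family (Barndorff-Nielsen, 1978, Chapter~9).

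Define
\[
V_i=\operatorname{diag}(\pi_{i\bullet})-\pi_{i\bullet}\pi_{i\bullet}^T,\qquad Q=\sum_iV_i,\qquad D=\tr Q,
\]
\begin{equation}\label{defd}
d=\min\Big\{\phi^TQ\phi:\ \max_a\phi_a-\min_a\phi_a=1\Big\}.
\end{equation}
The matrix $Q$ is the Laplacian of the network in which $a$ and $b$ are joined by the conductance $\sum_i\pi_{ia}\pi_{ib}$. If $d>0$, its kernel consists of the constants and
\begin{equation}\label{resist}
d^{-1}=\max_{a,b}\,(e_a-e_b)^TQ^+(e_a-e_b),
\end{equation}
where $Q^+$ is the Moore--Penrose inverse. Thus $d$ is the smallest effective conductance between two classes. Taking $\phi=e_a$ in \eqref{defd} shows that $Md\le D\le N$. Our assumption is
\begin{equation}\label{cond}
d\ge K\log^2(2+D),
\end{equation}
where $K$ is an absolute constant, fixed in Section~\ref{sub:rho}. \emph{The results of Sections~\ref{sec:main} and~\ref{sec:app} hold as $d\to\infty$, uniformly over all designs satisfying \eqref{cond} and all choices of units and classes. Implied constants depend only on the order $k$.}

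For a set $A=\{i_1,\dots,i_k\}$ of $k$ units,
\begin{equation}\label{bayes}
P(\sigma_{i_1}=a_1,\dots,\sigma_{i_k}=a_k)=\frac{H(a_1,\dots,a_k)}{Z(\n)}\prod_{j=1}^kp_{i_ja_j},
\qquad H(a_1,\dots,a_k)=Z_A\Big(\n-\sum_je_{a_j}\Big).
\end{equation}
The following lemma plays the part of the Edgeworth expansion. It is proved in Section~\ref{sub:main}.

\begin{lemma}\label{lem:ratio}
Let $k\ge2$. All values of $H$ are positive. With $\mu_a=H(a,1,\dots,1)/H(1,\dots,1)$ and $g_{ab}=(e_a-e_1)^TQ^+(e_b-e_1)$,
\[
\frac{H(a_1,\dots,a_k)}{H(1,\dots,1)}=\mu_{a_1}\cdots\mu_{a_k}\Big(1-\sum_{j<l}g_{a_ja_l}+O(d^{-2})\Big).
\]
\end{lemma}

\begin{theorem}\label{th:main}
For $k\ge2$, distinct units $i_1,\dots,i_k$ and any classes $a_1,\dots,a_k$,
\begin{equation}\label{expansion}
P(\sigma_{i_1}=a_1,\dots,\sigma_{i_k}=a_k)=\pi_{i_1a_1}\cdots\pi_{i_ka_k}\Big(1-\sum_{j<l}\gamma_{jl}+O(d^{-2})\Big),
\end{equation}
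where
\begin{equation}\label{gamma}
\gamma_{jl}=(e_{a_j}-\pi_{i_j\bullet})^TQ^+(e_{a_l}-\pi_{i_l\bullet}),\qquad |\gamma_{jl}|\le d^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
The bounds $|\gamma_{jl}|,|g_{ab}|\le d^{-1}$ follow from \eqref{resist}, convexity and the Cauchy--Schwarz inequality. The difference $g_{a_ja_l}-\gamma_{jl}$ is a function of $a_j$ plus a function of $a_l$. Write the bracket in Lemma~\ref{lem:ratio} as an exponential. By \eqref{bayes}, the left side of \eqref{expansion} then equals
\[
C_0\,u_{1a_1}\cdots u_{ka_k}\Big(1-\sum_{j<l}\gamma_{jl}+O(d^{-2})\Big)
\]
for some number $C_0$ and probability vectors $u_1,\dots,u_k$. Summing over all the classes, and over all but $a_j$, gives $C_0=1+O(d^{-1})$ and $u_{ja}=\pi_{i_ja}(1+O(d^{-1}))$.

The mean of $\gamma_{jl}$ over $a_l$ is zero under $\pi_{i_l\bullet}$. Hence it is $O(d^{-2})$ under $u_l$, and the same holds with $j$ and $l$ exchanged. Repeating the two summations therefore gives $C_0=1+O(d^{-2})$ and $u_{ja}=\pi_{i_ja}(1+O(d^{-2}))$.
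\end{proof}

For $M=2$, with class $1$ as the sample and $\pi_i=\pi_{i1}$, we have $d=\sum_i\pi_i(1-\pi_i)$ and $D=2d$. Condition \eqref{cond} then holds for all large $d$, and we recover Theorem~1(ii) of Boistard et al.\ (2012), with $d$ computed from the inclusion probabilities.

When $M$ is large, the remainders in \eqref{expansion} cannot be summed over all pairs of units to obtain a variance. The second theorem shows that they are also negligible as a quadratic form. For vectors $y_i=(y_{ia})_a$, let
\[
Y=\sum_iy_{i\sigma_i},\qquad B^2=\min_{\phi\in\mathbb R^M}\sum_i(y_i-\phi)^TV_i(y_i-\phi),
\]
and let $r_i=y_i-\phi$ be the residuals for a minimizing $\phi$.

\begin{theorem}\label{th:var}
\begin{itemize}
\item[(i)] Uniformly in $y_1,\dots,y_N$, we have $\V(Y)=B^2\big(1+O(d^{-1})\big)$.
\item[(ii)] If $B>0$ and, for every $\epsilon>0$,
\begin{equation}\label{lind}
B^{-2}\sum_i\sum_{a,b}\pi_{ia}\pi_{ib}(r_{ia}-r_{ib})^2\,\mathbf 1(|r_{ia}-r_{ib}|>\epsilon B)\to0,
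\end{equation}
then $(Y-\E Y)/B$ converges in law to $N(0,1)$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sub:main}. Simple random sampling of half the population shows that neither the order $d^{-2}$ in Theorem~\ref{th:main} nor the order $d^{-1}$ in Theorem~\ref{th:var} can be improved.

\section{Application: higher order correlations and two-way stratification}\label{sec:app}

Boistard et al.\ (2012) observed that the terms of order $d^{-1}$ cancel in correlations of three or more units. Combined with stability, this cancellation gives an approximation at every order.

\begin{proposition}\label{prop:wick}
For $k\ge2$, distinct units $i_j$ and classes $a_j$,
\[
\E\prod_{j=1}^k(I_{i_ja_j}-\pi_{i_ja_j})
=\pi_{i_1a_1}\cdots\pi_{i_ka_k}\Big(\sum_{\mathcal P}\prod_{\{j,l\}\in\mathcal P}(-\gamma_{jl})+O(d^{-(k+1)/2})\Big),
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$ into pairs. For odd $k$ the sum is empty.
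\end{proposition}

In particular, correlations of order $k$ are $O(d^{-\lceil k/2\rceil})$. Any power of $I_{ia}-\pi_{ia}$ is an affine function of $I_{ia}-\pi_{ia}$ with bounded coefficients. A product of powers in which $m$ exponents equal one therefore has mean $O(d^{-\lceil m/2\rceil})$. Higher exponents do not produce decay, so the bound $O(d^{-2})$ in Proposition~1 of Boistard et al.\ should be read with exponents equal to one.

We turn to two-way stratification. Unit $i$ lies in row $a(i)$ and column $b(i)$ of a table and has inclusion probability $\pi_i>0$. The row and column sums of the $\pi_i$ are integers, and the sample $s$, of size $n$, must reproduce them. Take the rows and the columns as classes, and set $\sigma_i=a(i)$ if $i\in s$ and $\sigma_i=b(i)$ otherwise. The maximum entropy design is then of the form \eqref{design}. With $x_i=e_{a(i)}-e_{b(i)}$,
\[
Q=\sum_i\pi_i(1-\pi_i)x_ix_i^T,\qquad D\le2n,
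\]
and Theorem~\ref{th:main} reads
\[
P(A\subset s)=\prod_{i\in A}\pi_i\,\Big(1-\sum_{i,j\in A:\,i<j}(1-\pi_i)(1-\pi_j)\,x_i^TQ^+x_j+O(d^{-2})\Big).
\]

As an example, take an $R\times R$ table in which the sum of $\pi_i(1-\pi_i)$ over each cell is at least $\kappa n/R^2$. Comparison with the complete bipartite network gives $d\ge\kappa n/(2R)$. Condition \eqref{cond} thus allows $R$ of order $n/\log^2n$, in which case almost all cells contain no sampled unit.

The condition $n\max_{i\ne j}|\pi_{ij}-\pi_i\pi_j|=O(1)$ of Breidt and Opsomer (2000) can fail for such designs. If all $\pi_i=1/2$, the covariances of a unit with the others in its row add up to $-1/4$, so the maximum is at least $R/(4N)$. Valid inference is nevertheless available. For real values $y_i$, consider the Horvitz--Thompson estimator, the Deville--Till\'e approximation and its sample version:
\[
\widehat Y=\sum_{i\in s}\frac{y_i}{\pi_i},\quad
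B^2=\min_\phi\sum_{i=1}^N\pi_i(1-\pi_i)\Big(\frac{y_i}{\pi_i}-x_i^T\phi\Big)^2,\quad
\widehat B^2=\min_\phi\sum_{i\in s}(1-\pi_i)\Big(\frac{y_i}{\pi_i}-x_i^T\phi\Big)^2.
\]
Let $r_i=y_i/\pi_i-x_i^T\phi$ now denote the scalar residuals in $B^2$.

\begin{proposition}\label{prop:ci}
For every variable $y$, $\V(\widehat Y)=B^2(1+O(d^{-1}))$. If $B>0$ and
\[
B^{-2}\sum_i\pi_i(1-\pi_i)r_i^2\,\mathbf 1(|r_i|>\epsilon B)\to0\quad\text{for every }\epsilon>0,
\]
then $\widehat B/B\to1$ in probability and $(\widehat Y-\sum_iy_i)/\widehat B$ converges in law to $N(0,1)$.
\end{proposition}

Both propositions are proved in Section~\ref{sub:props}.

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute up to the end of the proof of Lemma~\ref{lem:boot}, and until then \eqref{cond} is not assumed. We write $\|\cdot\|$ for the operator norm, $\|X\|_q=(\E\|X\|^q)^{1/q}$, and $\preceq$ for the order of quadratic forms.

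\subsection{Preliminaries}

We use four known facts.

\medskip\noindent
(F1) Let $\cS$ consist of $0$ and of the homogeneous polynomials with nonnegative coefficients that have no zero with all variables in the open upper half-plane. It contains the nonnegative linear forms. It is closed under products, derivatives in nonnegative directions, and substitution of nonnegative linear forms (possibly zero) for the variables. Hence it is closed under extraction of the coefficient of $w_a^m$. See Wagner (2011).

By homogeneity, a nonzero member of $\cS$ does not vanish at nonzero variables whose arguments lie in an interval shorter than $\pi$. In two variables its normalized coefficients are the law of a sum of independent Bernoulli variables. This law is log-concave without internal zeros, and its modes lie within $1$ of its mean (Darroch, 1964). If $\sum u_jt^j$ and $\sum v_jt^j$ have nonnegative coefficients and only real zeros, so does $\sum u_jv_jt^j$, unless it vanishes identically (Mal\'o, 1895).

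\medskip\noindent
(F2) Let $\nu\propto e^{-U}$ on a convex set, with $\nabla^2U\succeq L\succ0$. Then $\V_\nu(F)\le\nu(\nabla F^TL^{-1}\nabla F)$ (Brascamp and Lieb, 1976). If $|F(\theta)-F(\theta')|^2\le v^2(\theta-\theta')^TL(\theta-\theta')$, then $\nu(e^{F-\nu(F)})\le e^{v^2/2}$ (Ledoux, 2001, Chapter~5). On a bounded set the second statement extends to singular $L$ by approximation.

\medskip\noindent
(F3) Suppose that $\E e^{y^T\eta}\le e^{3|y|^2}$ for all $y$. For symmetric matrices $B_i$ of size at most $M$ and $q\ge\log(2M)$,
\[
\Big\|\sum_i\eta_iB_i\Big\|_q\le C\sqrt q\,\Big\|\sum_iB_i^2\Big\|^{1/2}.
\]
This is the bound for Gaussian matrix series (Tropp, 2012), transferred by Talagrand's comparison theorem for subgaussian processes (Vershynin, 2018, Section~8.6).

\medskip\noindent
(F4) A polynomial $\psi$ of degree at most $q$ satisfies $|\psi(\ii)|\le(1+\sqrt2)^q\max_{[-1,1]}|\psi|$, where $\ii^2=-1$. This is Bernstein's inequality for the growth of polynomials.

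\begin{lemma}\label{lem:arg}
Let $F_1,F_2$ be nonzero polynomials all of whose nonnegative combinations belong to $\cS$. If $u_a>0$ and $\omega=\max_a\vartheta_a-\min_a\vartheta_a<\pi$, then $|\arg(F_1/F_2)|\le\omega$ at the point $w_a=u_ae^{\ii\vartheta_a}$.
\end{lemma}

\begin{proof}
By continuity we may take $\omega>0$. Put $w_a=u_ae^{z\vartheta_a}$. On the strip $|\operatorname{Im}z|<\pi/\omega$, the ratio $F_1/F_2$ is holomorphic and omits $(-\infty,0]$. Its argument is harmonic, bounded by $\pi$ in absolute value, and zero on the real axis. The maximum principle for a strip bounds its absolute value by $\omega|\operatorname{Im}z|$. Take $z=\ii$.
\end{proof}

\subsection{Two copies of the design}

Let $\sigma,\sigma'$ be independent with law $P$, and let $G$ be the list of unordered pairs $\{\sigma_i,\sigma_i'\}$. We regard $G$ as a multigraph on the classes with edge set $\cE=\{i:\sigma_i\ne\sigma_i'\}$. All its degrees are even. For an edge $i$ with ends $a,b$, let $x_i$ be one of $\pm(e_a-e_b)$, chosen as a function of $G$. Define the sign $\varepsilon_i$ by $e_{\sigma_i}-e_{\sigma_i'}=\varepsilon_ix_i$.

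Exchanging $\sigma_i$ and $\sigma_i'$ preserves the product of the weights. Given $G$, the vector $\varepsilon$ is therefore uniform on the solutions of $\sum_i\varepsilon_ix_i=0$, that is, on the Eulerian orientations of $G$. We write $\E_G$ for the conditional expectation and $L=\sum_{i\in\cE}x_ix_i^T$ for the Laplacian of $G$. Note that
\[
\E L=2Q,\qquad \E|\cE|=D.
\]

Let $T=[-\pi/2,\pi/2]$, $J=[-\pi/8,\pi/8]$ and
\[
f(\theta)=\prod_{i\in\cE}\cos(x_i^T\theta)=2^{-|\cE|}\sum_{\varepsilon\in\{\pm1\}^{\cE}}\exp\Big(\ii\sum_i\varepsilon_ix_i^T\theta\Big).
\]
For a nonempty set $S$ of classes, $f_S$ denotes the integral of $f$ over $\theta_a\in T$, $a\notin S$. In the variables $w_a=e^{2\ii\theta_a}$, the function $f$ is a Laurent monomial times the product of $(w_a+w_b)/2$ over the edges. Integration extracts a coefficient. Hence $f_S$ is a Laurent monomial times a member of $\cS$. This member is nonzero because an Eulerian orientation exists.

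For $a\ne b$, let $\mathcal N_j$ be the number of sign vectors with $\sum_i\varepsilon_ix_i=2j(e_a-e_b)$, and put
\[
h_{ab}(s)=\frac{f_{\{a,b\}}|_{\theta_a=s,\ \theta_b=0}}{f_{\{b\}}}=\frac1\pi\sum_j\frac{\mathcal N_j}{\mathcal N_0}e^{2\ii js}.
\]
The symmetric Laurent polynomial $\sum_j\mathcal N_jt^j$ has only negative zeros. Grouping them in reciprocal pairs gives
\begin{equation}\label{product}
h_{ab}(s)=h_{ab}(0)\prod_l(1-\lambda_l\sin^2s),\qquad 0<\lambda_l\le1.
\end{equation}
In particular $h_{ab}$ is a probability density on $T$. Set
\[
\beta_G=\min\Big(1,\ \pi\sum_{a\ne b}h_{ab}(\pi/8)\Big).
\]

On $\Omega=\{\theta\in J^M:\theta_1=0\}$ we have $f>0$, and $t_i=\tan(x_i^T\theta)$ lies in $[-1,1]$. Let $\nu$ be the law on $\Omega$ with density proportional to $f$. For $z\in[-1,1]$, draw $\theta$ from $\nu$ and then independent signs $\eta^z_i$ with means $zt_i$. In expectations over $\eta^z$, the graph $G$ is held fixed. For a polynomial $F$ of degree at most $q$, the function
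\[
\psi_F(z)=\E F(\eta^z)
\]
is a polynomial in $z$ of degree at most $q$. Let $|F|_1$ be the sum of the absolute values of the coefficients of $F$.

\begin{lemma}\label{lem:trunc}
For every $G$:
\begin{itemize}
\item[(i)] $|\E_GF(\varepsilon)-\psi_F(\ii)|\le2^{q+1}\beta_G|F|_1$;
\item[(ii)] $\int_T\sin^2(s)\,h_{a1}(s)\,ds\le\nu(\theta_a^2)+\beta_G$ for $a\ne1$;
\item[(iii)] $\E e^{y^T\eta^z}\le e^{3|y|^2}$ for all $y\in\mathbb R^{\cE}$ and $z\in[-1,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $A\subset\cE$ and signs $\chi_i$, $i\in A$. Let $\varphi$ be obtained from $f$ by replacing $\cos(x_i^T\theta)$ with $\frac12\exp(\ii\chi_ix_i^T\theta)$ for $i\in A$. Define $\varphi_S$ as we defined $f_S$. It is the same Laurent monomial times a member of $\cS$, and $\varphi_{\{1\}}/f_{\{1\}}=P(\varepsilon_A=\chi\mid G)$. We keep $\theta_1=0$ and $1\in S$ throughout.

\emph{Step 1: decay outside $J$.} Let $a\in S\setminus\{1\}$, and fix the other coordinates in $J$. By (F1), unless $\varphi_S\equiv0$, the zeros in $w_a$ of the associated polynomial are of the form $-ue^{\ii\alpha}$ with $u\ge0$ and $|\alpha|\le\pi/4$. Let $\pi/8\le s'\le\pi/4$ and $s'\le s\le\pi/2$. Then
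\[
|e^{2\ii s'}+ue^{\ii\alpha}|^2-|e^{2\ii s}+ue^{\ii\alpha}|^2=4u\sin(s+s'-\alpha)\sin(s-s')\ge0.
\]
The same computation applies to negative angles. So, as a function of $\theta_a$,
\begin{equation}\label{decay}
|\varphi_S(\pm s)|\le|\varphi_S(\pm s')|.
\end{equation}

\emph{Step 2: truncation decreases the integral.} The function $f_S$ is real and positive at $0$, and it has no zero on the convex set $\max\theta-\min\theta<\pi/2$. It is therefore positive on that set. In the situation of Step 1 this covers $|\theta_a|<3\pi/8$. By \eqref{decay} with $A=\emptyset$, the integral of $|f_S|$ over $3\pi/8\le|\theta_a|\le\pi/2$ is at most the integral of $f_S$ over $\pi/8\le|\theta_a|\le\pi/4$. Hence $\int_Jf_S\,d\theta_a\le f_{S\setminus\{a\}}$. By iteration, for $1\in S'\subset S$,
\begin{equation}\label{mono}
\int_{J^{S\setminus S'}}f_S\le f_{S'}\qquad\text{whenever the coordinates in $S'$ lie in $J$}.
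\end{equation}

\emph{Step 3: fixing signs decreases the modulus.} Adding an edge to $A$ splits $\varphi_S$ as $\varphi_S^++\varphi_S^-$, according to the new sign. If neither part vanishes identically, the associated polynomials satisfy the hypothesis of Lemma~\ref{lem:arg}. On $J^S$ their arguments then differ by at most $\pi/2$. In all cases $|\varphi_S^\pm|\le|\varphi_S|$ there. By induction on $|A|$, we get $|\varphi_S|\le f_S$ on $J^S$.

\emph{Step 4: the first coordinate outside $J$.} With $[a]=\{1,\dots,a\}$,
\[
\varphi_{\{1\}}-\int_\Omega\varphi=\sum_{a=2}^M\int_{J^{a-2}}\int_{T\setminus J}\varphi_{[a]}\;d\theta_a\,d\theta_2\cdots d\theta_{a-1}.
\]
Apply \eqref{decay} with $s'=\pi/8$, then Step 3, then \eqref{mono} with $S'=\{1,a\}$. The term of index $a$ has modulus at most
\[
\frac\pi2\sum_\pm\int_{J^{a-2}}f_{[a]}\big|_{\theta_a=\pm\pi/8}\le\pi f_{\{1\}}\,h_{a1}(\pi/8).
\]

Parts (i) and (ii) are trivial if $\beta_G=1$, so let $\beta_G<1$. Put $m=\int_\Omega f/f_{\{1\}}$. The case $A=\emptyset$ and \eqref{mono} give $1-\beta_G\le m\le1$. Since $\varphi=f\prod_{i\in A}(1+\ii\chi_it_i)/2$ on $\Omega$, we have shown that
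\[
\Big|P(\varepsilon_A=\chi\mid G)-m\,\nu\Big(\prod_{i\in A}\frac{1+\ii\chi_it_i}2\Big)\Big|\le\beta_G.
\]
Multiplying by $\prod_i\chi_i$ and summing over $\chi$ yields
\[
\Big|\E_G\prod_{i\in A}\varepsilon_i-\ii^{|A|}\nu\Big(\prod_{i\in A}t_i\Big)\Big|\le(2^{|A|}+1)\beta_G.
\]
Every monomial in signs reduces to such a product, so (i) follows.

By \eqref{mono}, the density $h_{a1}$ dominates $m$ times the density of $\theta_a$ under $\nu$. The difference has mass $1-m\le\beta_G$. This gives (ii).

On $\Omega$ the Hessian of $-\log f$ is $\sum_i(1+t_i^2)x_ix_i^T\succeq L$. The function $y^Tt$ is odd in $\theta$ and satisfies the Lipschitz condition of (F2) with $v=2|y|$. Hoeffding's lemma and (F2) give $\E e^{y^T\eta^z}\le e^{|y|^2/2}\nu(e^{zy^Tt})\le e^{5|y|^2/2}$, which proves (iii).
\end{proof}

\subsection{Control of the truncation error}\label{sub:rho}

For $a\ne b$ put $z_j=Z(\n+j(e_a-e_b))$, and define
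\[
\rho_{ab}=\log\frac{z_0^2}{z_1z_{-1}},\qquad\rho=\max_{a\ne b}\rho_{ab}.
\]
The value $+\infty$ is allowed. We show that $\beta_G$ is small when $\rho$ is small. We then show that a weak bound on $\rho$ improves itself to $\rho\le3/d$, and conclude by continuity.

\begin{lemma}\label{lem:beta}
We have
\begin{equation}\label{rhoid}
1-e^{-\rho_{ab}}=2\,\E\int_T\sin^2(s)\,h_{ab}(s)\,ds,
\end{equation}
so $e^{-\rho}$ is a continuous function of the law $P$. Moreover $z_jz_{-j}\ge(1-j^2\rho)z_0^2$ for $j\ge1$, and $\E\beta_G\le CM^2e^{-c/\rho}$.
\end{lemma}

\begin{proof}
Expand $z_jz_{-j}$ as a sum over pairs of allocations and group the terms by $G$. Every list $G$ that occurs has even degrees, so $\mathcal N_0>0$. We obtain $z_jz_{-j}/z_0^2=\E(\mathcal N_j/\mathcal N_0)$. Thus $\bar h=\E h_{ab}$ satisfies
\[
\bar h(s)=\frac1\pi\sum_j\frac{z_jz_{-j}}{z_0^2}e^{2\ii js},\qquad
1-\frac{z_jz_{-j}}{z_0^2}=2\int_T\sin^2(js)\,\bar h(s)\,ds.
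\]
This gives \eqref{rhoid}. The bound on $z_jz_{-j}$ follows from $|\sin js|\le j|\sin s|$.

The $z_j$ are the coefficients of a bivariate member of $\cS$. By Mal\'o's theorem, $\sum_jz_jz_{-j}t^j$ has only real zeros, so $\bar h$ also has the form \eqref{product}. Let $\lambda$ be the sum of its parameters $\lambda_l$. Then
\[
\cos^{2\lambda}s\le\bar h(s)/\bar h(0)\le e^{-\lambda\sin^2s}\qquad\text{on }T.
\]
Since $\bar h$ has integral one, the lower bound gives $\max\bar h=\bar h(0)\le C\sqrt{1+\lambda}$. For a density with this bound, the integral of $\sin^2s$ is at least $c/(1+\lambda)$. Hence $1+\lambda\ge c/\rho$ by \eqref{rhoid}. The upper bound now gives $\bar h(\pi/8)\le Ce^{-c/\rho}$.
\end{proof}

By row $i$ we mean the vector $(p_{ia})_a$. Conditioning on $\sigma_i=a$ amounts to replacing row $i$ by $e_a$.

\begin{lemma}\label{lem:rows}
Let $k\ge1$ and suppose that $k^2\rho\le c$, for a sufficiently small $c$.
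\begin{itemize}
\item[(i)] A design with the same $\n$ whose weights differ in at most $k$ rows has $\tilde\rho\le Ck^2\rho$.
\item[(ii)] For $i\ne j$, the numbers $H_{ab}=Z_{\{i,j\}}(\n-e_a-e_b)$ are positive and $H_{ab}=(H_{aa}H_{bb})^{1/2}e^{O(\rho)}$. Row $i$ may be replaced by any nonzero nonnegative row, and this multiplies each $\pi_{jb}$ by $e^{O(\rho)}$.
\item[(iii)] $\E|\cE|^k\le2^{k^2}(D+k)^k$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $a\ne b$ and $u>0$, and consider the law on the integers proportional to $z_ju^j$. Suppose that one row is changed and that neither sequence $(z_j)$ vanishes identically. Since $Z$ is linear in each row, Lemma~\ref{lem:arg} applies to the two bivariate polynomials at $(ue^{\ii\vartheta},1)$. Letting $\vartheta\to0$ shows that the mean changes by at most $1$.

We pass from the old rows to the new ones in at most $2k$ such steps, first adding the new rows and then subtracting the old ones. Throughout, $Z(\n)$ stays positive. By Darroch's theorem the modes move by at most $m=2k+2$.

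By Lemma~\ref{lem:beta}, $z_j>0$ for $|j|\le m+1$. For $u=z_m/z_{m+1}$, the point $m+1$ is a mode of the old law. All modes of the new law are then at least $1$, so $\tilde z_1/\tilde z_0\ge z_{m+1}/z_m$. Likewise $\tilde z_{-1}/\tilde z_0\ge z_{-m-1}/z_{-m}$. Since $z_mz_{-m}\le z_0^2$,
\[
e^{-\tilde\rho_{ab}}\ge z_{m+1}z_{-m-1}/z_0^2\ge1-(m+1)^2\rho.
\]

(ii) Some $H_{ab}$ is positive. Replace rows $i,j$ by $e_a,e_b$. By (i), $\tilde\rho\le C\rho<\infty$, so $H_{a'b}=\tilde Z(\n+e_a-e_{a'})>0$ for all $a'$. Repeating this for the second index shows that all entries are positive. For $a\ne b$ the same replacement gives $\log(H_{ab}^2/(H_{aa}H_{bb}))=\tilde\rho_{ab}\in[0,C\rho]$. The last assertion follows from \eqref{bayes}.

(iii) By (i) and (ii), each of up to $k$ successive conditionings at most doubles the inclusion probabilities of the other units. Joint probabilities of at most $k$ units are thus at most $2^{k^2/2}$ times the product of the marginals. It follows that $P(A\subset\cE)\le2^{k^2}\prod_{i\in A}\tr V_i$ for $|A|\le k$. Finally, a sum of independent Bernoulli variables with mean $D$ has $k$th moment at most $(D+k)^k$.
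\end{proof}

\begin{lemma}\label{lem:conc}
There are $c_0,c_1>0$ with the following property. Let $\delta=\max(\rho,1/d)$ satisfy $\delta\log^2(2+D)\le c_0$, and let $q$ be the least even integer with $q\ge20\log D$.
\begin{itemize}
\item[(i)] If $X=\sum_iX_i(\sigma_i)$, with fixed $M\times M$ matrices $0\preceq X_i(a)\preceq\delta\,\Id$, then
\[
\|X-\E X\|_q\le C\sqrt{q\delta}\,(1+\|\E X\|).
\]
\item[(ii)] With probability at least $1-3D^{-20}$, we have $\beta_G\le e^{-c_1/\delta}$, $|\cE|\le D^{21}$ and $L\succeq Q$.
\item[(iii)] $\rho\le3/d$.
\end{itemize}
\end{lemma}

\begin{proof}
For small $c_0$, the number $d$ is large, $M\le D$, and $q^2\delta$ is small. By Lemma~\ref{lem:beta} we can choose $c_1$ such that, for all small $c_0$, $\E\beta_G\le e^{-2c_1/\delta}$ and $e^{-c_1/\delta}\le D^{-20}$.

(i) We follow the symmetrization scheme of Rudelson (1999), with Lemma~\ref{lem:trunc} in place of independence. Let $X'=\sum_iX_i(\sigma_i')$. Then $X-X'=\sum_{i\in\cE}\varepsilon_iB_i$, where the $B_i$ depend only on $G$ and satisfy
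\[
\|B_i\|\le\delta,\qquad\sum_iB_i^2\preceq2\delta(X+X').
\]
The matrix $X+X'$ also depends only on $G$. Apply Lemma~\ref{lem:trunc}(i) to $F(\varepsilon)=\tr(\sum_i\varepsilon_iB_i)^q$. Bound $\psi_F$ on $[-1,1]$ by Lemma~\ref{lem:trunc}(iii) and (F3), and then bound $\psi_F(\ii)$ by (F4). This gives
\[
\E_G\|X-X'\|^q\le M\big(Cq\delta\|X+X'\|\big)^{q/2}+2^{q+1}M\delta^q\beta_G|\cE|^q.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:rows}(iii) with $k=2q$, the last term has mean at most $\delta^q\exp(C\log^2D-c_1/\delta)\le\delta^q$. As $M^{1/q}\le2$, Jensen's inequality yields
\[
\|X-\E X\|_q\le C\sqrt{q\delta}\,\|X\|_q^{1/2}+\delta\le C\sqrt{q\delta}\,\big(1+\|\E X\|+\|X-\E X\|_q\big).
\]
Since $q\delta$ is small, the last term can be moved to the left.

(ii) The first two bounds each fail with probability at most $D^{-20}$, by Markov's inequality. Let $\widehat L=(Q^+)^{1/2}L(Q^+)^{1/2}$. By \eqref{resist}, part (i) applies to $\widehat L$ given $\sigma'$. It also applies to $\E(\widehat L\mid\sigma')$ as a function of $\sigma'$. The mean of $\widehat L$ is twice the projection orthogonal to the constants. Hence $\|\widehat L-\E\widehat L\|_q\le C\sqrt{q\delta}\le1/e$. So $L\succeq Q$ fails with probability at most $e^{-q}\le D^{-20}$.

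(iii) On the event in (ii), symmetry of $\nu$ and (F2) give $\nu(\theta_a^2)\le(e_a-e_1)^TL^+(e_a-e_1)\le1/d$. By \eqref{rhoid} and Lemma~\ref{lem:trunc}(ii),
\[
1-e^{-\rho_{a1}}\le2/d+8D^{-20}.
\]
Since $D\ge d$ and $d$ is large, $\rho_{a1}\le3/d$. Any class can play the role of class $1$.
\end{proof}

\begin{lemma}\label{lem:boot}
There is $K_0$ such that $d\ge K_0\log^2(2+D)$ implies both $\rho\le3/d$ and the hypothesis of Lemma~\ref{lem:conc}.
\end{lemma}

\begin{proof}
The mean of $\sum_i(1-\pi_{i\sigma_i})$ is $D$. Choose an allocation $\sigma^0$ of positive probability for which this sum is at most $D$. Let $m=\lceil2d\rceil$, and add $m$ new units to each class, assigned to it with certainty. This changes neither $Q$ nor $\rho$.

For $0\le s\le1$, move $\pi_{i\bullet}$ linearly to $e_{\sigma_i^0}$ for the old units, and to $(1/M,\dots,1/M)$ for the new ones. The column sums do not change. We obtain a continuous path of rejective designs, with parameters $Q_s,d_s,D_s,\rho_s$.

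At $s=1$ the new units are split uniformly at random into $M$ groups of size $m$. Thus $d_1=m/2\ge d$ and $\rho_1=2\log(1+1/m)\le1/d_1$. A variance is concave in the underlying law, so $Q_s\succeq(1-s)Q_0+sQ_1$ and $d_s\ge d$. Since $\tr V_i\le2(1-\pi_{ia})$ for every $a$, we also have $D_s\le2D+Mm\le5D$.

For $K_0$ large, Lemma~\ref{lem:conc} therefore applies at every $s$ with $\rho_s<4/d_s$, and it gives $\rho_s\le3/d_s$. The set of such $s$ is open and closed and contains $1$. Hence it contains $0$.
\end{proof}

We fix $K=2K_0$. From now on \eqref{cond} holds and $d\to\infty$. In particular $D^me^{-cd}\to0$ for every fixed $m$.

\subsection{Proofs of Theorem~\ref{th:var} and Lemma~\ref{lem:ratio}}\label{sub:main}

Call a design a \emph{neighbour} if it is obtained by replacing a bounded number of rows by nonzero rows. For any probability vector $\pi_{i\bullet}$,
\[
\phi^TV_i\phi=\tfrac12\sum_{a,b}\pi_{ia}\pi_{ib}(\phi_a-\phi_b)^2\le\phi^TQ\phi/d.
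\]
Apply Lemmas~\ref{lem:rows}(ii) and~\ref{lem:boot} one row at a time. We find that neighbours are well defined, that the probabilities of the unchanged units are multiplied by $1+O(d^{-1})$, and that
\begin{equation}\label{neigh}
(1-C/d)Q\preceq\tilde Q\preceq(1+C/d)Q.
\end{equation}
Neighbours thus satisfy the condition of Lemma~\ref{lem:boot}. A neighbour of a neighbour is a neighbour, so the estimates below hold for them too.

Let $c_2=c_1/6$ and
\[
\Gamma=\{\beta_G\le e^{-c_2d},\ |\cE|\le D^{22},\ L\succeq Q/2\}.
\]
Let $\cC$ be an event of positive probability that specifies $(\sigma_i,\sigma_i')$ for at most two units. We claim that
\begin{equation}\label{bad}
\E\big[(1+|\cE|)\mathbf 1_{\Gamma^c}\mid\cC\big]\le CD^{-9}\le d^{-2}.
\end{equation}
Without the conditioning, this holds in every neighbour by Lemmas~\ref{lem:conc}(ii) and~\ref{lem:rows}(iii) and the Cauchy--Schwarz inequality. By averaging, we may assume that $\cC$ involves exactly two units $i,j$. In each of their rows, put the weight $H_{aa}^{-1/2}$ on the classes $a$ that $\cC$ specifies for the unit, and $0$ elsewhere. By Lemma~\ref{lem:rows}(ii), $\cC$ has probability at least $c$ in this neighbour. The conditional law given $\cC$ is unchanged, and \eqref{bad} follows.

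On $\Gamma$, let $\Pi=(x_i^TL^+x_j)_{i,j\in\cE}$. It is the orthogonal projection onto the vectors $(x_i^T\phi)_{i\in\cE}$, and $|\Pi_{ij}|\le2/d$.

\begin{lemma}\label{lem:cov}
On $\Gamma$, both $\|\nu(tt^T)-\Pi\|$ and $\|\E_G(\varepsilon\varepsilon^T)-(\Id-\Pi)\|$ are $O(d^{-1})$. Moreover $\E_G(\varepsilon_i\varepsilon_j)=-\Pi_{ij}+O(d^{-2})$ for $i\ne j$.
\end{lemma}

\begin{proof}
Let $U$ be the even $C^2$ function that equals $-\log\cos$ on $[-\pi/4,\pi/4]$ and has $U''=2$ elsewhere. Then $|U'(s)|\le2|s|$ and $0\le U''(s)-1\le2s^2$. Let $\nu^*\propto\exp(-\sum_iU(x_i^T\theta))$ on the hyperplane $\theta_1=0$, and put
\[
\tau_i=U'(x_i^T\theta),\qquad \omega_i=U''(x_i^T\theta)-1,\qquad\Sigma=\nu^*(\tau\tau^T).
\]
By (F2), each $\theta_a-\theta_b$ is centred and subgaussian under $\nu^*$, with variance parameter at most $2/d$. Thus $\nu^*(\omega_i^2)\le Cd^{-2}$ and $\nu^*(\Omega^c)\le2Me^{-cd}$. Since $\nu=\nu^*(\cdot\mid\Omega)$ and $\tau=t$ on $\Omega$, the entries of $\nu(tt^T)-\Sigma$ are $O(e^{-cd})$.

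Integration by parts in a direction $\phi$ with $\phi_1=0$ gives
\[
\nu^*\Big(\tau_j\sum_i(x_i^T\phi)\tau_i\Big)=(x_j^T\phi)\big(1+\nu^*(\omega_j)\big).
\]
That is, $\Sigma\Pi=(\Id+\Delta)\Pi$, where $\Delta=\operatorname{diag}(\nu^*(\omega_j))$ has norm $O(d^{-1})$. If $\Pi y=0$, then $\sum_iy_ix_i=0$, so the odd function $y^T\tau$ has gradient $\sum_iy_i\omega_ix_i$. By (F2),
\[
y^T\Sigma y\le\sum_iy_i^2\nu^*(\omega_i^2)\le Cd^{-2}|y|^2.
\]
Combining the two facts,
\[
\Sigma=\Pi+\Delta\Pi+\Pi\Delta-\Pi\Delta\Pi+(\Id-\Pi)\Sigma(\Id-\Pi),
\]
where the last term has norm $O(d^{-2})$. Hence $\|\Sigma-\Pi\|=O(d^{-1})$. Also $|(\Pi\Delta\Pi)_{ij}|\le\|\Delta\|(\Pi_{ii}\Pi_{jj})^{1/2}$, so $\Sigma_{ij}=\Pi_{ij}+O(d^{-2})$.

By Lemma~\ref{lem:trunc}(i), $\E_G(\varepsilon_i\varepsilon_j)=-\nu(t_it_j)+O(e^{-cd})$ for $i\ne j$. On the diagonal, $\varepsilon_i^2=1$ and $\Sigma_{ii}=O(d^{-1})$. Entrywise errors $O(e^{-cd})$ contribute $O(D^{22}e^{-cd})=O(d^{-2})$ to the operator norm.
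\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:var}]
(i) Subtracting the same $\phi$ from all $y_i$ changes $Y$ by a constant. We may therefore take $y_i=r_i$, so that $\sum_iV_ir_i=0$. Put $v_i=x_i^Tr_i$ for $i\in\cE$. With $Y'=\sum_ir_{i\sigma_i'}$, we have $Y-Y'=v^T\varepsilon$ and $\E|v|^2=2B^2$.

On $\Gamma$ we use Lemma~\ref{lem:cov}. Off $\Gamma$ we use $(v^T\varepsilon)^2\le|\cE|\sum_iv_i^2$ and apply \eqref{bad} to each term, given $(\sigma_i,\sigma_i')$. This gives
\begin{equation}\label{varid}
2\V(Y)=2B^2-\E\big[|\Pi v|^2\mathbf 1_\Gamma\big]+O(B^2/d).
\end{equation}
In particular, the variance of any sum $\sum_iy_{i\sigma_i}$ is at most twice the sum of the variances of its terms. Apply this to both parts of the variance decomposition given $\sigma'$. For all real functions $F_i$ we get
\begin{equation}\label{twocopy}
\V\Big(\sum_iF_i(\sigma_i,\sigma_i')\Big)\le2\sum_i\E F_i(\sigma_i,\sigma_i')^2.
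\end{equation}
The same holds when $\sigma$ and $\sigma'$ are drawn independently from two different neighbours.

Let $\xi=\sum_{i\in\cE}v_ix_i$. Its $i$th term is a function of $(\sigma_i,\sigma_i')$, and $\E\xi=2\sum_iV_ir_i=0$. On $\Gamma$, $|\Pi v|^2=\xi^TL^+\xi\le2\xi^TQ^+\xi$. Applying \eqref{twocopy} to the coordinates of $(Q^+)^{1/2}\xi$ and using \eqref{resist},
\begin{equation}\label{proj}
\E\big[|\Pi v|^2\mathbf 1_\Gamma\big]\le4\,\E\sum_{i\in\cE}v_i^2\,x_i^TQ^+x_i\le8B^2/d.
\end{equation}
With \eqref{varid} this proves (i).

(ii) Normalize $B=1$. By \eqref{lind}, $\max_i|v_i|\to0$ in probability. The sum $\sum_iv_i^2\mathbf 1(|v_i|\le\epsilon)$ has mean tending to $2$, and variance at most $4\epsilon^2$ by \eqref{twocopy}. So $|v|^2\to2$ in probability. In view of \eqref{bad} and \eqref{proj}, to show that $Y-Y'\to N(0,2)$ it suffices to treat a fixed sequence of graphs in $\Gamma$ along which
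\[
|v|^2\to2,\qquad\max_i|v_i|\to0,\qquad|\Pi v|\to0.
\]

Fix $z\in[-1,1]$. By Lemma~\ref{lem:cov}, $\nu((v^Tt)^2)\to0$ and $\sum_iv_i^2\nu(t_i^2)\to0$. Given $\theta$, the variable $v^T\eta^z$ is a sum of independent, uniformly small terms. Its conditional mean and variance tend in probability to $0$ and $2$. So it converges in law to $N(0,2)$. By Lemma~\ref{lem:trunc}(iii), its moments converge too.

Take $F(\varepsilon)=(v^T\varepsilon)^m$ with $m$ fixed. The polynomials $\psi_F$ have bounded degree and converge at every point of $[-1,1]$ to the $m$th moment of $N(0,2)$. By interpolation, $\psi_F(\ii)$ has the same limit. Moreover $\beta_G|F|_1\le e^{-c_2d}(D^{11}|v|)^m\to0$. Lemma~\ref{lem:trunc}(i) and the method of moments give $Y-Y'\to N(0,2)$.

By (i), $Y-\E Y$ is bounded in $L^2$. Any subsequential limit has mean zero, and the difference of two independent copies of it is $N(0,2)$. By Cram\'er's decomposition theorem, the limit is $N(0,1)$.
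\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Each value of $H$ is the normalizing constant of a neighbour, so it is positive. We first treat $A=\{i,j\}$, where the claim is
\begin{equation}\label{second}
\kappa:=\log\frac{H_{ab}H_{11}}{H_{a1}H_{1b}}=-g_{ab}+O(d^{-2}).
\end{equation}
We may assume $a,b\ne1$. We may also assume that rows $i,j$ are positive. Indeed, $H$ does not depend on them, and by \eqref{neigh} passing to a neighbour changes $g_{ab}$ by $O(d^{-2})$.

Let $\cC^*$ be the event that $\{\sigma_i,\sigma_i'\}=\{a,1\}$ and $\{\sigma_j,\sigma_j'\}=\{b,1\}$. It depends only on $G$. On it, take $x_i=e_a-e_1$ and $x_j=e_b-e_1$. By \eqref{bayes}, $\E(\varepsilon_i\varepsilon_j\mid\cC^*)=\tanh(\kappa/2)$, and $\kappa=O(d^{-1})$ by Lemma~\ref{lem:rows}(ii). Lemma~\ref{lem:cov} and \eqref{bad} give
\[
\kappa=-2\,\E\big[x_i^TL^+x_j\mathbf 1_\Gamma\mid\cC^*\big]+O(d^{-2}).
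\]

Put $\phi=Q^+x_i/2$, $\phi'=Q^+x_j/2$, $\zeta=L\phi-x_i$ and $\zeta'=L\phi'-x_j$. On $\Gamma$,
\begin{equation}\label{resolvent}
x_i^TL^+x_j=g_{ab}-\phi^TL\phi'+\zeta^TL^+\zeta'.
\end{equation}
Condition on one of the four events $\cC\subset\cC^*$ that specify the order in both pairs. Then $\sigma$ and $\sigma'$ are independent draws from neighbours. So $\E(L\mid\cC)$ lies between $2(1-C/d)Q$ and $2(1+C/d)Q$. Since $\phi^TQ\phi$ and $\phi'^TQ\phi'$ are at most $1/d$,
\[
\E(\phi^TL\phi'\mid\cC)=\tfrac12g_{ab}+O(d^{-2}),\qquad
\big|(Q^+)^{1/2}\E(\zeta\mid\cC)\big|^2=O(d^{-3}).
\]
As $|\phi^TL\phi'|\le|\cE|$, inserting $\mathbf 1_\Gamma$ in the first expectation costs $O(d^{-2})$, by \eqref{bad}. By \eqref{twocopy}, the conditional variances of the coordinates of $(Q^+)^{1/2}\zeta$ sum to at most
\[
2\,\E\Big[\sum_{l\in\cE}(x_l^T\phi)^2\,x_l^TQ^+x_l\ \Big|\ \cC\Big]\le\frac2d\,\E(\phi^TL\phi\mid\cC)=O(d^{-2}).
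\]
The same bounds hold for $\zeta'$, and $L^+\preceq2Q^+$ on $\Gamma$. So the last term of \eqref{resolvent} contributes $O(d^{-2})$. We conclude that $\E[x_i^TL^+x_j\mathbf 1_\Gamma\mid\cC]=g_{ab}/2+O(d^{-2})$, which proves \eqref{second}.

For general $k$, apply \eqref{second} to the neighbours in which $k-2$ units of $A$ are assigned to fixed classes. Changing the $l$th argument of $\log H$ from $1$ to $a_l$ adds $\log\mu_{a_l}$ when all other arguments equal $1$. By \eqref{second}, this increment changes by $-g_{a_ja_l}+O(d^{-2})$ when the $j$th argument is moved from $1$ to $a_j$. Summing over $j<l$ and then over $l$ gives the lemma.
\end{proof}

\subsection{Discussion of the assumption}

Large classes and small leverages cannot replace the condition $d\to\infty$. Arrange an even number $M$ of classes on a circle. For each pair of adjacent classes take $M$ units, each going to either class with probability $1/2$. Then $Q_{aa}=M/2$, $D=M^2/2$, and every leverage $\tr(V_iQ^+)$ is at most $1/M$. Yet $d=1$.

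The constraints force the number $Y$ of units sent clockwise to be the same for all pairs. Writing $Y$ as the average over the pairs, we find that each unit has residual difference $1/M$. So $B^2=1/4$ and \eqref{lind} holds. However, $P(Y=M/2+j)$ is proportional to $\binom{M}{M/2+j}^M$. Hence $Y-\E Y$ converges, with its moments, to the law on the integers proportional to $e^{-2j^2}$, whose variance is about $0.215$. Both the variance formula and asymptotic normality fail.

We do not know whether the logarithmic factor in \eqref{cond} can be removed.

\subsection{Proofs of Propositions~\ref{prop:wick} and~\ref{prop:ci}}\label{sub:props}

\begin{proof}[Proof of Proposition~\ref{prop:wick}]
The case $k=2$ is contained in Theorem~\ref{th:main}, so let $k\ge3$. We may assume that all $\pi_{i_ja_j}$ are positive. With $A=\{i_1,\dots,i_k\}$, define a linear functional on polynomials by
\[
\Lambda(w^\alpha)=\frac{Z_A(\n+(|\alpha|-k)e_1-\alpha)}{Z_A(\n-ke_1)},
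\]
where $|\alpha|=\sum_a\alpha_a$. Then $\Lambda(1)=1$ and $\Lambda(w_1F)=\Lambda(F)$. Put $W_a=w_a/\mu_a$, so that $\Lambda(W_a)=1$. We treat $\Lambda$ as an expectation and define cumulants by the usual algebraic formula. By Lemma~\ref{lem:ratio}, the second cumulant of $(W_a,W_b)$ is $-g_{ab}+O(d^{-2})$. In the third cumulants the terms in $g$ cancel, so these are $O(d^{-2})$.

Let $m\ge k$ and $\n'=\n+(m-k)e_1$. As a polynomial in $y$, $\Lambda((y^Tw)^m)$ is a positive multiple of
\[
\sum_\alpha Z_A(\n'-\alpha)\frac{y^\alpha}{\alpha!}=\Big(\prod_{i\notin A}\ell_i(\partial_y)\Big)\frac{y^{\n'}}{\n'!},
\]
which belongs to $\cS$ by (F1). Hence, for a nonnegative vector $u$,
\[
\Lambda\big((1+s\,u^TW/m)^m\big)=\prod_l(1+\lambda_ls)\qquad\text{with all }\lambda_l\ge0.
\]
Take logarithms as formal series in $s$ and let $m\to\infty$. The $j$th cumulant of $u^TW$ is the limit of $(-1)^{j-1}(j-1)!\sum_l\lambda_l^j$. For $j\ge3$ we have $\sum_l\lambda_l^j\le(\sum_l\lambda_l^3)^{j/3}$. This cumulant is therefore $O(d^{-2j/3})$ when $3\le j\le k$ and $\sum_au_a\le k$.

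Polarization over sums of basis vectors gives the same bound for all joint cumulants of order $j$ of the $W_a$. As $2j/3\ge(j+1)/2$ for $j\ge3$, the expansion of moments in cumulants yields, for $m\le k$,
\begin{equation}\label{formal}
\Lambda\Big(\prod_{j=1}^m(W_{b_j}-1)\Big)=\sum_{\mathcal P}\prod_{\{j,l\}\in\mathcal P}(-g_{b_jb_l})+O(d^{-(m+1)/2}).
\end{equation}

Let $u_j$ be the probability vector proportional to $(p_{i_jb}\mu_b)_b$. By \eqref{bayes} and Lemma~\ref{lem:ratio},
\[
P(\sigma_{i_1}=b_1,\dots,\sigma_{i_k}=b_k)=C_0\,\Lambda\Big(\prod_ju_{jb_j}W_{b_j}\Big),
\]
where $C_0=1+O(d^{-1})$ does not depend on the $b_j$, and $u_{jb}=\pi_{i_jb}(1+O(d^{-1}))$. Consequently
\[
\E\prod_j\Big(\frac{I_{i_ja_j}}{\pi_{i_ja_j}}-1\Big)=C_0\,\Lambda\Big(\prod_jv_j^TW\Big),\qquad
v_j=\frac{u_{ja_j}}{\pi_{i_ja_j}}\,e_{a_j}-u_j.
\]
The vector $v_j$ is within $O(d^{-1})$ of $e_{a_j}-\pi_{i_j\bullet}$ in $\ell^1$ norm. So $v_j^TW$ equals $\sum_bv_{jb}(W_b-1)$ plus a constant of size $O(d^{-1})$. Expand the product and use \eqref{formal}. A term with $m\ge1$ constants is $O(d^{-m-(k-m)/2})=O(d^{-(k+1)/2})$. The term without constants gives the stated sum, because $\sum_{a,b}v_{ja}g_{ab}v_{lb}=\gamma_{jl}+O(d^{-2})$.
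\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ci}]
Apply Theorem~\ref{th:var} to the vectors $(y_i/\pi_i)e_{a(i)}$. It gives the variance formula and the limit law of $(\widehat Y-\sum_iy_i)/B$. It remains to show that $\widehat B\to1$ in probability when $B=1$. Put
\[
\widehat Q=\sum_{i\in s}(1-\pi_i)x_ix_i^T,\qquad\xi=\sum_{i\in s}(1-\pi_i)r_ix_i.
\]
By least squares,
\[
\widehat B^2=\sum_{i\in s}(1-\pi_i)r_i^2-\xi^T\widehat Q^+\xi.
\]
The first sum has mean $1$. Its terms with $|r_i|>\epsilon$ have total mean $o(1)$. The sum of the other terms has variance at most $2\epsilon^2$, by Theorem~\ref{th:var}(i). So the first sum tends to $1$ in probability.

Next, $\E\widehat Q=Q$. Lemma~\ref{lem:conc}(i), applied to $(Q^+)^{1/2}\widehat Q(Q^+)^{1/2}$, shows that $\widehat Q\succeq Q/2$ with probability tending to one. The normal equations give $\E\xi=0$. Theorem~\ref{th:var}(i), applied to the coordinates of $(Q^+)^{1/2}\xi$, then gives
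\[
\E(\xi^TQ^+\xi)\le2\sum_i\pi_i(1-\pi_i)r_i^2\,x_i^TQ^+x_i\le2/d.
\]
Hence $\xi^T\widehat Q^+\xi\to0$ in probability.
\end{proof}

\end{document}
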